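\documentclass[9pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proc}{Procedure}
\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{A Short Convergence Proof of Optimistic Least-Squares-Based Policy Iteration for Linear Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Pang and Jiang on reinforcement learning for continuous-time linear systems with additive and multiplicative noises. The theorem says that their optimistic least-squares-based policy iteration, started from any admissible gain, almost surely keeps every gain admissible and ends in any prescribed neighborhood of the optimal solution, once the rollout and the policy evaluation are long enough. We derive it from a single one-step inequality, which holds because exact policy improvement lowers every non-optimal cost and the cost has compact sublevel sets. The proof uses no convergence rate, no gradient dominance estimate and no comparison with the exact iteration. An example shows that the required rollout length has to depend on the sample path.
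\end{abstract}

\section{Introduction}
Policy iteration underlies many methods of reinforcement learning and adaptive dynamic programming. For linear systems with state- and control-dependent noises, the optimal stationary control problem was solved in \cite{wonham,kleinman,haussmann}, and Kleinman \cite{kleinman} showed that exact policy iteration converges to its solution. If the model is unknown, policies must be evaluated from noisy data, and the errors could accumulate or destroy stability. Pang and Jiang \cite{PJ} introduced the optimistic least-squares-based policy iteration (OLSbPI), which works with one input/state trajectory. Their main result \cite[Theorem 3]{PJ} is that neither failure occurs when the trajectory and the policy evaluation are long enough.

Two routes to results of this kind are closest to ours. The first goes from local to global \cite{PJ,PBJ,PJdiscrete}. In \cite{PJ}, a local quadratic rate is proved and turned into local input-to-state stability. The transient is then bounded by an infinite product, and compared with the exact iteration by Gronwall's inequality, so that Kleinman's theorem can bring the iterates into the local region. The same local analysis is the starting point of \cite{SunJia}. The second route, developed for deterministic linear quadratic regulation by Cui and Jiang \cite{CuiJiang} and by Cui, Jiang, Sontag and Braatz \cite{CJSB}, takes the cost as a Lyapunov function. It bounds the decrease of the cost from below, for instance by a gradient dominance inequality, and bounds the effect of the error from above.

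In this paper we show that none of these estimates is needed. Let $V(K)$ be the trace of the difference between the cost matrix of a gain $K$ and the optimal one. Given a sublevel set of $V$ and $\epsilon>0$, there is a $\delta>0$ such that every update $K\mapsto K^+$ from that set, with evaluation error at most $\delta$, satisfies
\begin{equation}\label{key_intro}
V(K^+)\leq\max\{V(K),\epsilon\}-\delta .
\end{equation}
The reason is that the exact update makes $V$ strictly smaller than $\max\{V(K),\epsilon\}$ at \emph{every} admissible gain, the optimal one included, and a strict inequality on a compact set survives small perturbations. Inequality \eqref{key_intro} shows at once that the gains stay admissible, reach the set $\{V<\epsilon\}$ in a bounded number of steps, and remain there.

This simplifies the earlier arguments in three ways. Firstly, gains near the optimum and gains far from it are treated together, and the convergence of exact policy iteration is a consequence rather than an ingredient. Secondly, only the sign of the change in cost is used, and that sign comes from completing a square. Thirdly, a compact set containing all the gains is known in advance, so the analysis of policy evaluation reduces to one limit. Unlike \cite{CuiJiang,RSB}, we obtain no explicit error tolerance; none is asserted in \cite[Theorem 3]{PJ}.

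The ingredients have a history. The improvement argument is Kleinman's \cite{kleinman}. The cost serves as a Lyapunov function in \cite{CuiJiang,CJSB}, and compactness of its sublevel sets is familiar in policy optimization \cite{FP,CJSB}. That continuity, compactness and strict descent yield convergence and robustness is a general principle of optimization \cite{zangwill} and stability theory \cite{KT}. The algorithm and its regression identity are from \cite{PJ}. Our contribution is to show that this principle, in the form \eqref{key_intro}, is enough for the whole theorem.

Section \ref{sec_prelim} sets up the problem and Section \ref{sec_alg} recalls the algorithm. Section \ref{sec_conv} contains the convergence proof, Section \ref{sec_example} the example, and Section \ref{sec_conclusion} concludes. The appendices prove a classical Lyapunov lemma and the consistency of the least-squares estimate.

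\textbf{Notations.} We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices with the semidefinite order, $\Vert\cdot\Vert_F$ and $\Vert\cdot\Vert_2$ for the Frobenius and Euclidean norms, and $\oplus$ for the direct sum. The vector $\svec(X)$ lists the upper triangular entries of $X\in\mathbb{S}^n$, the off-diagonal ones multiplied by $\sqrt2$, so that $\svec(X)^T\svec(Y)=\tr(XY)$. The pseudoinverse of $X$ is $X^\dagger$. For a linear or affine map $f$ between matrix spaces, $\Vert f\Vert=\max_{\Vert X\Vert_F\leq1}\Vert f(X)\Vert_F$.

\section{Problem Formulation and Preliminaries}\label{sec_prelim}
As in \cite{PJ}, the state $x\in\mathbb{R}^n$ and the input $u\in\mathbb{R}^m$ obey
\begin{equation}\label{sys}
\begin{split}
\dd x&=(Ax+Bu)\dd t+\dd w,\\
\dd w&=\sum_{j=1}^{q_1}D_jx\,\dd w_{1,j}+\sum_{k=1}^{q_2}F_ku\,\dd w_{2,k}+C\,\dd w_3,
\end{split}
\end{equation}
where $w_1,w_2,w_3$ are independent standard Brownian motions. The aim is to minimize the stationary mean of $r(x,u)=x^TQx+u^TRu$, where $Q>0$ and $R>0$.

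Put $\Pi(X)=\sum_jD_j^TXD_j$ and $\Sigma(X)=\sum_kF_k^TXF_k$. With the feedback $u=-Kx$ we associate the operator
\[
\mathcal{L}_K(X)=(A-BK)^TX+X(A-BK)+\Pi(X)+K^T\Sigma(X)K
\]
on $\mathbb{R}^{n\times n}$, and we denote its matrix by $\mathcal{A}(K)$. The gain $K$ is \emph{admissible} if $\mathcal{A}(K)$ is Hurwitz. Two assumptions stand throughout.

\begin{assumption}\label{as_noise}
$CC^T>0$.
\end{assumption}
\begin{assumption}\label{as_adm}
An admissible gain exists.
\end{assumption}

Define the affine map $G:\mathbb{S}^n\to\mathbb{S}^{n+m}$ by
\[
G(P)=\begin{bmatrix}Q+A^TP+PA+\Pi(P)&PB\\ B^TP&R+\Sigma(P)\end{bmatrix}.
\]
For $M\in\mathbb{S}^{n+m}$ with lower blocks $M_{ux}\in\mathbb{R}^{m\times n}$ and $M_{uu}\in\mathbb{S}^m$, let
\[
\mathcal{H}(M,K)=[I_n,-K^T]\,M\,[I_n,-K^T]^T,\quad \kappa(M)=M_{uu}^{-1}M_{ux},
\]
the latter when $M_{uu}$ is invertible. Then
\[
\mathcal{H}(G(P),K)=\mathcal{L}_K(P)+Q+K^TRK.
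\]
If $M_{uu}>0$, as is the case for $M=G(P)$ with $P\geq0$, completing the square gives
\begin{equation}\label{square}
\begin{split}
&\mathcal{H}(M,K)-\mathcal{H}(M,\kappa(M))\\
&\qquad=(K-\kappa(M))^TM_{uu}(K-\kappa(M))\geq0.
\end{split}
\end{equation}

The \emph{cost matrix} $P_K\in\mathbb{S}^n$ of an admissible gain is the unique solution of
\begin{equation}\label{lyap}
\mathcal{H}(G(P_K),K)=0.
\end{equation}
The admissible gains form an open set. On it, $P_K=-\mathcal{L}_K^{-1}(Q+K^TRK)$ is a rational function of $K$ without poles, and hence is smooth. The \emph{optimal solution} $P^*$ is the unique positive definite solution of the Riccati equation
\begin{equation}\label{riccati}
\mathcal{R}(P)\triangleq\mathcal{H}\big(G(P),\kappa(G(P))\big)=0;
\end{equation}
see \cite{kleinman,haussmann}, or Remark \ref{rem_riccati} below. The names come from the facts, not used here, that $K$ has stationary cost $\tr(C^TP_KC)$ and that the minimum cost is $\tr(C^TP^*C)$.

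The following lemma is classical \cite{kleinman,haussmann}. A proof is included in Appendix \ref{app_lyap}.
\begin{lemma}\label{lem_lyap}
Let $X\in\mathbb{S}^n$ and $K\in\mathbb{R}^{m\times n}$.
\begin{enumerate}[label=(\roman*)]
\item If $K$ is admissible, then $P_K>0$, and $\mathcal{H}(G(X),K)\geq0$ implies $P_K\geq X$.
\item If $X\geq0$ and $\mathcal{H}(G(X),K)\leq0$, then $K$ is admissible and $P_K\leq X$.
\end{enumerate}
\end{lemma}

Policy iteration with evaluation errors is modeled as in \cite[Procedure 2]{PJ}. The exact iteration is the case $\Delta G_i\equiv0$.
\begin{proc}[Robust Policy Iteration]\label{proc_rpi}
Start from an admissible $\hat K_1$, and repeat for $i=1,2,\dots$:
\begin{enumerate}[label=\arabic*)]
\item (Evaluation) Set $\tilde P_i=P_{\hat K_i}$ and $\hat G_i=G(\tilde P_i)+\Delta G_i$, where $\Delta G_i\in\mathbb{S}^{n+m}$ is an error.
\item (Update) Set $\hat K_{i+1}=\kappa(\hat G_i)$.
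\end{enumerate}
\end{proc}

\section{Optimistic Least-squares-based Policy Iteration}\label{sec_alg}
This section recalls the algorithm of \cite{PJ}. Given an admissible $\hat K_1$ and $\sigma_u>0$, data are collected under the input
\begin{equation}\label{input}
u=-\hat K_1x+\sigma_uy,\qquad \dd y=-y\,\dd t+\dd w_4,
\end{equation}
where $w_4$ is a further independent standard Brownian motion in $\mathbb{R}^m$. Then $v=[x^T,y^T]^T$ is a diffusion with affine coefficients. Its initial value is independent of the Brownian motions and may have any law. Let
\[
z=[x^T,u^T,1]^T,\quad \tilde z=\svec(zz^T),\quad \tilde x=\svec(xx^T).
\]
The next two assumptions are Assumptions 3 and 4 of \cite{PJ}. The first is stated there with a moment of some order $p\geq4$, which is equivalent.
\begin{assumption}\label{as_moment}
The process $v$ has an invariant probability measure $\mu_v$ with $\mathbb{E}_{\mu_v}[\Vert v\Vert_2^4]<\infty$.
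\end{assumption}
\begin{assumption}\label{as_pe}
The matrix $\Psi=\mathbb{E}_{\mu_v}[\tilde z\tilde z^T]$ is invertible.
\end{assumption}

A rollout of length $t$ gives the data matrices
\begin{gather*}
\psi_t=\frac1t\int_0^t\tilde z\tilde z^T\dd\tau,\qquad \zeta_t=\frac1t\int_0^t\tilde z\,\dd(\tilde x^T),\\
\xi_t=\frac1t\int_0^t\tilde z\,r(x,u)\,\dd\tau.
\end{gather*}
For $P\in\mathbb{S}^n$, let $\hat{\mathcal{G}}_t(P)$ be the leading $(n+m)\times(n+m)$ block of
\begin{equation}\label{estimate}
\svec^{-1}\big(\psi_t^\dagger(\zeta_t\svec(P)+\xi_t)\big).
\end{equation}
Thus $\hat{\mathcal{G}}_t:\mathbb{S}^n\to\mathbb{S}^{n+m}$ is a random affine map, the least-squares estimate of $G$. In this notation, \cite[Algorithm 1]{PJ} is Algorithm \ref{alg}.

\begin{algorithm}
\KwIn{Admissible $\hat K_1$, number of iterations $N$, evaluation length $s_f$, rollout length $t_f$, and $\sigma_u>0$.}
Run \eqref{sys} with \eqref{input} on $[0,t_f]$ and form $\hat{\mathcal{G}}_{t_f}$\;
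\For{$i=1,\dots,N-1$}{
Solve $\dot{\hat P}_i=\mathcal{H}(\hat{\mathcal{G}}_{t_f}(\hat P_i),\hat K_i)$, $\hat P_i(0)=0$, on $[0,s_f]$\;
$\hat G_i\leftarrow\hat{\mathcal{G}}_{t_f}(\hat P_i(s_f))$\;
$\hat K_{i+1}\leftarrow\kappa(\hat G_i)$\;
}
\KwRet{$\hat K_N$.}
\caption{OLSbPI \cite{PJ}\label{alg}}
\end{algorithm}

All that we need to know about the data is the following law of large numbers, proved in Appendix \ref{app_data}.
\begin{lemma}\label{lem_data}
Under Assumptions \ref{as_moment} and \ref{as_pe}, $\Vert\hat{\mathcal{G}}_t-G\Vert\to0$ almost surely as $t\to\infty$.
\end{lemma}

\section{Convergence Analysis}\label{sec_conv}
We first prove \eqref{key_intro} (Lemma \ref{lem_step}) and iterate it (Theorem \ref{thm_rpi}). We then check that the errors of Algorithm \ref{alg} are small enough (Lemma \ref{lem_eval}), which gives the main result (Theorem \ref{thm_main}).

\subsection{Convergence Analysis of Procedure \ref{proc_rpi}}
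Let $K$ be admissible. By \eqref{square}, $\mathcal{H}(G(P^*),K)\geq\mathcal{R}(P^*)=0$, so $P_K\geq P^*$ by Lemma \ref{lem_lyap}(i). Therefore
\begin{equation}\label{V}
V(K)\triangleq\tr(P_K-P^*)\geq\Vert P_K-P^*\Vert_F.
\end{equation}
For $c>0$, let $\mathcal{K}_c$ be the set of admissible gains with $V(K)\leq c$.

\begin{lemma}\label{lem_V}
\begin{enumerate}[label=(\roman*)]
\item The set $\mathcal{K}_c$ is compact.
\item If $K$ is admissible, then so is $K'=\kappa(G(P_K))$, and $V(K')<\max\{V(K),\epsilon\}$ for every $\epsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{V}, $P_K$ is bounded on $\mathcal{K}_c$. Taking the trace of \eqref{lyap} and dropping nonnegative terms gives
\[
\lambda_{\min}(R)\Vert K\Vert_F^2\leq 2\tr\big(P_K(BK-A)\big).
\]
The right side grows at most linearly in $\Vert K\Vert_F$, so $\mathcal{K}_c$ is bounded. Hence any sequence in $\mathcal{K}_c$ has a subsequence along which $(K_l,P_{K_l})$ converges, say to $(K,X)$. In the limit, $X\geq0$ and $\mathcal{H}(G(X),K)=0$. By Lemma \ref{lem_lyap}(ii), $K$ is admissible and $V(K)\leq\tr(X-P^*)\leq c$.

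(ii) By \eqref{square} and \eqref{lyap}, $\mathcal{H}(G(P_K),K')\leq0$. By Lemma \ref{lem_lyap}(ii), $K'$ is admissible and $P_{K'}\leq P_K$. If $P_{K'}\neq P_K$, then $V(K')<V(K)$. If $P_{K'}=P_K$, then $\mathcal{R}(P_K)=\mathcal{H}(G(P_{K'}),K')=0$, so $P_K=P^*$ and $V(K')=0<\epsilon$.
\end{proof}

\begin{lemma}\label{lem_step}
For all $c,\epsilon>0$ there is a $\delta=\delta(c,\epsilon)\in(0,\epsilon)$ with the following property. If $K\in\mathcal{K}_c$, $M\in\mathbb{S}^{n+m}$ and $\Vert M-G(P_K)\Vert_F\leq\delta$, then $M_{uu}>0$, the gain $\kappa(M)$ is admissible, and
\begin{equation}\label{key}
V(\kappa(M))\leq\max\{V(K),\epsilon\}-\delta.
\end{equation}
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(K_l,M_l)$ for a sequence $\delta_l\to0$. By Lemma \ref{lem_V}(i) we may assume $K_l\to K\in\mathcal{K}_c$, and then $M_l\to G(P_K)$. So $[M_l]_{uu}>0$ for large $l$, and $\kappa(M_l)$ tends to the admissible gain $K'=\kappa(G(P_K))$. For large $l$, therefore, $\kappa(M_l)$ is admissible, and it must be \eqref{key} that fails. Letting $l\to\infty$ gives $V(K')\geq\max\{V(K),\epsilon\}$, contrary to Lemma \ref{lem_V}(ii).
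\end{proof}

The next theorem contains \cite[Corollary 1]{PJ}.
\begin{theorem}\label{thm_rpi}
Let $\hat K_1$ be admissible and $\epsilon>0$. Put $c=\max\{V(\hat K_1),\epsilon\}$ and $\delta=\delta(c,\epsilon)$. If $\Vert\Delta G_i\Vert_F\leq\delta$ for all $i$, then Procedure \ref{proc_rpi} is well defined, every $\hat K_i$ lies in $\mathcal{K}_c$, the sequences $\hat K_i$ and $\tilde P_i$ are bounded, and
\[
\Vert\tilde P_i-P^*\Vert_F\leq\epsilon-\delta\quad\text{for all } i\geq1+c/\delta.
\]
If moreover $\Delta G_i\to0$, then $\tilde P_i\to P^*$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem_step} and induction on $i\geq1$, the gain $\hat K_{i+1}$ is defined and admissible, and
\[
V(\hat K_{i+1})\leq\max\{c-i\delta,\ \epsilon-\delta\}\leq c.
\]
With \eqref{V} and Lemma \ref{lem_V}(i), this proves all but the last claim. If $\Delta G_i\to0$, then for each $\epsilon'\in(0,\epsilon)$ the same induction applies to a tail of the sequence, with $\epsilon'$ and $\delta(c,\epsilon')$ in place of $\epsilon$ and $\delta$.
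\end{proof}

\subsection{Convergence Analysis of OLSbPI}
It remains to control the evaluation step on the fixed set $\mathcal{K}_c$. This is a deterministic question.
\begin{lemma}\label{lem_eval}
For all $c,\delta>0$ there are $\rho,s_0>0$ with the following property. If $K\in\mathcal{K}_c$, and $\mathcal{G}:\mathbb{S}^n\to\mathbb{S}^{n+m}$ is affine with $\Vert\mathcal{G}-G\Vert\leq\rho$, then the solution of $\dot P=\mathcal{H}(\mathcal{G}(P),K)$, $P(0)=0$, satisfies
\[
\Vert\mathcal{G}(P(s))-G(P_K)\Vert_F\leq\delta\quad\text{for all } s\geq s_0.
\]
\end{lemma}
\begin{proof}
Otherwise the bound fails along sequences $\mathcal{G}_l\to G$, $s_l\to\infty$ and $K_l\in\mathcal{K}_c$, where we may assume $K_l\to K\in\mathcal{K}_c$. The $l$th equation has the form $\dot P_l=L_l(P_l)+S_l$, where $S_l\to Q+K^TRK$ and $L_l\to\mathcal{L}_K$ as linear operators on $\mathbb{S}^n$. Since $K$ is admissible, $\Vert e^{\tau\mathcal{L}_K}\Vert<1/2$ for some $\tau>0$. For large $l$, the operator $L_l$ is invertible and $\Vert e^{\tau L_l}\Vert<1/2$. Hence $\Vert e^{s_lL_l}\Vert\leq2^{-\lfloor s_l/\tau\rfloor}e^{\tau\Vert L_l\Vert}\to0$, and
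\[
P_l(s_l)=(e^{s_lL_l}-I)L_l^{-1}(S_l)\to-\mathcal{L}_K^{-1}(Q+K^TRK)=P_K.
\]
So $\mathcal{G}_l(P_l(s_l))$ and $G(P_{K_l})$ both tend to $G(P_K)$, a contradiction.
\end{proof}

We can now prove \cite[Theorem 3]{PJ}.
\begin{theorem}\label{thm_main}
Let $\hat K_1$ be any admissible gain, let Assumptions \ref{as_moment} and \ref{as_pe} hold, and let $\epsilon>0$. There are constants $s_0,N_0>0$ and an almost surely finite random time $t_0>0$ such that, almost surely, the following holds for all $s_f\geq s_0$ and $t_f\geq t_0$. Algorithm \ref{alg} is well defined for every $N$, every $\mathcal{A}(\hat K_i)$ is Hurwitz, and $\tilde P_N=P_{\hat K_N}$ satisfies
\[
\limsup_{N\to\infty}\Vert\tilde P_N-P^*\Vert_F\leq\sup_{N\geq N_0}\Vert\tilde P_N-P^*\Vert_F<\epsilon.
\]
\end{theorem}
\begin{proof}
Take $c$ and $\delta$ from Theorem \ref{thm_rpi}, and then $\rho$ and $s_0$ from Lemma \ref{lem_eval}. Let $t_0$ be the least positive integer such that $\Vert\hat{\mathcal{G}}_t-G\Vert\leq\rho$ for all $t\geq t_0$. It is almost surely finite by Lemma \ref{lem_data}. Fix a sample path on which it is finite, and let $s_f\geq s_0$ and $t_f\geq t_0$.

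If $\hat K_i\in\mathcal{K}_c$, then $\Vert\hat G_i-G(P_{\hat K_i})\Vert_F\leq\delta$ by Lemma \ref{lem_eval}, and so $\hat K_{i+1}$ is defined and lies in $\mathcal{K}_c$ by Lemma \ref{lem_step}. Since $\hat K_1\in\mathcal{K}_c$, Algorithm \ref{alg} is an instance of Procedure \ref{proc_rpi} with all errors at most $\delta$. Theorem \ref{thm_rpi} gives the result with $N_0=1+c/\delta$.
\end{proof}

The remarks below are not needed for the proof.

\begin{remark}\label{rem_t0}
The statement in \cite{PJ} does not say whether $t_0$ is random. It is obtained there from almost sure limits, so it depends on the sample path, as it does here. Section \ref{sec_example} shows that this cannot be avoided. For a deterministic $t_f$, the conclusion holds with probability at least $\Pr(t_0\leq t_f)$, which tends to one as $t_f\to\infty$.
\end{remark}

\begin{remark}\label{rem_riccati}
The existence and uniqueness of $P^*$ follow from the same arguments. The proof of Lemma \ref{lem_V}, with $\tr P_K$ in place of $V(K)$, shows that $\tr P_K$ has an admissible minimizer and that its cost matrix solves \eqref{riccati}. By \eqref{square} and Lemma \ref{lem_lyap}, any positive definite solution $X$ of \eqref{riccati} is the cost matrix of $\kappa(G(X))$ and lies below every cost matrix. So there is only one.
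\end{remark}

\begin{remark}
The local estimates of \cite[Lemma 5 and Theorem 2]{PJ}, which we have bypassed, also follow from \eqref{V}. The function $(P,\Delta)\mapsto V(\kappa(G(P)+\Delta))$ is smooth and nonnegative near $(P^*,0)$ and vanishes at that point, so its gradient vanishes there too. By Taylor's theorem, for $(\tilde P_i,\Delta G_i)$ near $(P^*,0)$,
\[
\Vert\tilde P_{i+1}-P^*\Vert_F\leq C_1\big(\Vert\tilde P_i-P^*\Vert_F^2+\Vert\Delta G_i\Vert_F^2\big)
\]
with a constant $C_1$. This gives the local quadratic rate and, on iteration in a small ball, local input-to-state stability. For discrete-time systems, quadratic dependence on the error is proved with explicit constants, and shown to be sharp, in \cite{RSB}.
\end{remark}

\section{An Example}\label{sec_example}
We show that Theorem \ref{thm_main} is false if $t_0$ is required to be deterministic. Consider the two scalar systems
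\[
\dd x=(-x+Bu)\dd t+\dd w_3,\qquad B\in\{1,-1\},
\]
with $Q=R=\sigma_u=1$, $\hat K_1=0$ and $v(0)=0$. Here $u=y$, the measure $\mu_v$ is a nondegenerate Gaussian, and the entries of $\tilde z$ are linearly independent polynomials in $v$. So Assumptions \ref{as_noise}--\ref{as_pe} hold. A gain is admissible exactly when $1+BK>0$, and
\[
P_K=\frac{1+K^2}{2(1+BK)},\qquad P^*=\sqrt2-1.
\]
If $K$ is admissible and $BK\leq0$, then $P_K-P^*\geq3/2-\sqrt2>1/20$. Hence no gain is admissible with $P_K-P^*<1/20$ for both systems.

Suppose that deterministic thresholds $s_0,t_0$ existed for each system with $\epsilon=1/20$, and fix $s_f,t_f$ above both pairs. By Girsanov's theorem \cite[Section 3.5]{KS}, the two laws of $v$ on $[0,t_f]$ have the same null sets. The algorithm computes its gains from this path by the same rule in both cases. So, almost surely, $\hat K_N$ would be admissible with $P_{\hat K_N}-P^*<1/20$ for both systems when $N$ is large, which is impossible.

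\section{Conclusion}\label{sec_conclusion}
The convergence theorem for OLSbPI has been proved under its original hypotheses from the one-step inequality \eqref{key} and the consistency of least squares. The inequality needs only continuity, compact sublevel sets and strict policy improvement. It also yields the robustness of policy iteration to arbitrary small errors, from any admissible initial gain.

\appendices
\section{Proof of Lemma \ref{lem_lyap}}\label{app_lyap}
Let $U(s)$, with $U(0)=I_n$, be the fundamental matrix of \eqref{sys} for $u=-Kx$ and with the term $C\,\dd w_3$ removed. By Ito's formula,
\[
e^{s\mathcal{L}_K}(Y)=\mathbb{E}[U(s)^TYU(s)],\qquad Y\in\mathbb{R}^{n\times n},
\]
so $e^{s\mathcal{L}_K}$ preserves the semidefinite order. If $K$ is admissible, then $\mathcal{H}(G(X),K)=\mathcal{L}_K(X-P_K)$, and therefore
\begin{equation}\label{difference}
P_K-X=\int_0^\infty e^{s\mathcal{L}_K}\big(\mathcal{H}(G(X),K)\big)\dd s.
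\end{equation}
This gives the implication in (i). For $X=0$ the integrand is positive semidefinite, and positive definite at $s=0$, so $P_K>0$.

In (ii) we have $Q\leq-\mathcal{L}_K(X)$, so for every $\tau>0$,
\[
\int_0^\tau e^{s\mathcal{L}_K}(Q)\,\dd s\leq X-e^{\tau\mathcal{L}_K}(X)\leq X.
\]
Since $Q>0$, taking traces gives $\int_0^\infty\mathbb{E}\Vert U(s)\Vert_F^2\,\dd s<\infty$. As $\Vert e^{s\mathcal{L}_K}\Vert\leq\mathbb{E}\Vert U(s)\Vert_F^2$, the exponential is integrable on $[0,\infty)$, so $\mathcal{A}(K)$ is Hurwitz. Now \eqref{difference} gives $P_K\leq X$. \hfill$\square$

\section{Proof of Lemma \ref{lem_data}}\label{app_data}
We use Birkhoff's ergodic theorem and three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item A diffusion with affine coefficients and a uniformly positive definite diffusion matrix is strong Feller and irreducible. Consequently, if it has an invariant probability measure, then its transition probabilities at positive times are equivalent to that measure, and the stationary process is mixing, hence ergodic under the unit time shift (theorems of Khasminskii and Doob; see \cite[Chapters 3 and 4]{khasminskii} and \cite[Sections 4.1 and 4.2]{DZ}).
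\item For a diffusion with affine coefficients, $\mathbb{E}\Vert v(0)\Vert_2^4<\infty$ implies $\mathbb{E}\sup_{t\leq1}\Vert v(t)\Vert_2^4<\infty$ \cite[Problem 5.3.15]{KS}.
\item A continuous local martingale $Y$ with $Y(0)=0$ satisfies $\mathbb{E}\sup_{t\leq1}|Y(t)|\leq C_2\,\mathbb{E}[\langle Y\rangle_1^{1/2}]$, with a universal constant $C_2$ \cite[Theorem 3.3.28]{KS}.
\end{enumerate}
Fact (F1) applies to $v$, whose diffusion matrix is at least $CC^T\oplus I_m>0$.

Put $\theta(P)=G(P)\oplus\tr(C^TPC)$. As in \cite{PJ}, Ito's formula gives
\[
\dd(x^TPx)+r(x,u)\dd t=z^T\theta(P)z\,\dd t+2x^TP\,\dd w.
\]
Multiplying by $\tilde z$ and averaging over $[0,t]$, we get
\[
\zeta_t\svec(P)+\xi_t=\psi_t\svec(\theta(P))+\eta_t(P),
\]
where $\eta_t(P)=\frac1t\int_0^t2\tilde zx^TP\,\dd w$. When $\psi_t$ is invertible, \eqref{estimate} thus differs from $\theta(P)$ by $\svec^{-1}(\psi_t^{-1}\eta_t(P))$, which is linear in $P$. By Assumption \ref{as_pe}, it suffices to show that almost surely $\psi_t\to\Psi$, and $\eta_t(P)\to0$ for each $P$ in a basis of $\mathbb{S}^n$.

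Suppose first that $v(0)$ has law $\mu_v$. Let $Y(t)$ be an entry of $t\psi_t$ or of $t\eta_t(P)$. It is an integral with respect to time in the first case, and with respect to the Brownian motions in the second. In both cases the integrands are polynomials in $v$ of degree at most four. So $\sup_{t\leq1}|Y(t)|$ in the first case, and $\langle Y\rangle_1^{1/2}$ in the second, is at most a constant times $1+\sup_{t\leq1}\Vert v(t)\Vert_2^4$. By Assumption \ref{as_moment}, (F2) and (F3),
\[
\mathbb{E}\sup_{t\leq1}|Y(t)|<\infty.
\]
In the first case $\mathbb{E}Y(1)$ is the corresponding entry of $\Psi$. In the second, $Y$ is a dominated local martingale on $[0,1]$, so $\mathbb{E}Y(1)=0$.

Because $\dd w=\dd x-(Ax+Bu)\dd t$, the increments of $Y$ on $[k,k+1]$ are a fixed measurable function of the path of $v$ on that interval. By (F1), the sequences
\[
Y(k+1)-Y(k)\quad\text{and}\quad Z_k=\sup_{0\leq t\leq1}|Y(k+t)-Y(k)|
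\]
are stationary and ergodic, and we have just seen that they are integrable. Birkhoff's theorem gives $Y(k)/k\to\mathbb{E}Y(1)$ almost surely. It also shows that the averages of $Z_k$ have a finite limit, so $Z_k/k\to0$. Hence $Y(t)/t\to\mathbb{E}Y(1)$ almost surely, as required.

For any other initial law, the law of $v(1)$ is absolutely continuous with respect to $\mu_v$ by (F1). By the Markov property, the law of the path $v(1+\cdot)$ is then absolutely continuous with respect to the stationary one. The interval $[0,1]$ does not affect the limits, so they again hold almost surely. \hfill$\square$

\end{document}
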